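# A Short Proof of Ergodic Convergence for Augmented Lagrangian Methods with Bregman Distances

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of Iusem's ergodic convergence theorem for two augmented Lagrangian methods with separable Bregman distances, applied to convex problems with finite valued data. We show that if the problem is feasible, the iterates exist and the stepsizes have a divergent sum, then every cluster point of the stepsize-weighted averages of the primal iterates is optimal. The proof compares the value of each subproblem at its minimizer with its value at a feasible point. The resulting inequalities telescope as they stand, so that neither duality nor the proximal point method is needed. We also give a direct proof of Iusem's companion theorem on the unaveraged iterates, which assumes an optimal primal-dual pair, strict complementarity and stepsizes bounded away from zero.

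## 1 Introduction

Augmented Lagrangian methods with Bregman distances, such as the exponential multiplier method, keep their multipliers strictly positive. When a multiplier tends to zero, one cannot pass to the limit in its updating formula, and feasibility of the primal cluster points becomes a delicate matter. Iusem [3] gave two results in this connection. The main one ([3], Theorem 10) states that the cluster points of certain weighted averages of the primal iterates are optimal. It assumes an optimal primal-dual pair, stepsizes in a compact interval of positive numbers and, for one of the two methods, existence and boundedness of the primal iterates. The other one ([3], Theorem 9) dispenses with the averages under strict complementarity.

The proof of the ergodic theorem in [3] identifies the methods with proximal point methods and uses the convergence theory of the latter. It then passes to the averages through the solution set of an auxiliary variational inequality. The simplest later argument known to us is that of Yan and He ([11], Section 3), written for linear constraints, with the remark that it extends to convex ones. They recast each iteration as a saddle point problem and write its optimality conditions in both variables. They then combine these conditions with the subgradient inequality and the three-point identity, so as to reach an inequality which can be summed.

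We show that all these preparatory steps can be omitted. The penalty term of a subproblem, evaluated at its minimizer, is an upper bound for the penalty term of the next subproblem at any feasible point. Hence the inequalities which define the minimizers can themselves be summed. For the first method this is the whole argument. The second one has an additional regularization term, which is handled by a two-line lemma. Besides existence of the iterates, we need only a feasible point and stepsizes with a divergent sum. No result of [3] is used.

Section 2 fixes the notation, and Section 3 introduces the methods. The ergodic theorem is proved in Section 4, where we also discuss the sources of the argument. Section 5, which is not needed for the ergodic theorem, deals with strict complementarity. Section 6 contains two examples.

## 2 Convex Optimization and Bregman Distances

Let $f_0,\dots,f_m:\mathbb R^n\to\mathbb R$ be convex, and hence continuous, and put $f=(f_1,\dots,f_m)$. Inequalities between vectors are understood componentwise. We consider the problem

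$$\min f_0(x)\quad\text{s.t.}\quad f(x)\le 0, \tag{P}$$

with Lagrangian $L(x,y)=f_0(x)+\langle y,f(x)\rangle$. We denote by $S^*$ the set of pairs $(x^*,y^*)$ such that $x^*$ is feasible, $y^*\ge0$ and

$$L(x,y^*)\ge f_0(x^*)\quad\text{for all }x\in\mathbb R^n. \tag{1}$$

Taking $x=x^*$ in (1) gives $\langle y^*,f(x^*)\rangle=0$, so that $S^*$ is the usual set of optimal primal-dual (Karush-Kuhn-Tucker) pairs.

Let $C$ be a closed convex set with nonempty interior. For $c:C\to\mathbb R$, differentiable on $\operatorname{int}C$, put

$$D_c(w,z)=c(w)-c(z)-\langle\nabla c(z),w-z\rangle\qquad(w\in C,\ z\in\operatorname{int}C).$$

We call $c$ a *Bregman function with zone* $C$ if it has the following properties.

**B1.** $\nabla c$ is continuous on $\operatorname{int}C$.

**B2.** $c$ is continuous and strictly convex on $C$.

**B3.** $D_c(w,\cdot)$ has bounded sublevel sets for each $w\in C$.

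**B4.** $z^k\to z$ implies $D_c(z,z^k)\to0$.

**B5.** If $z^k\to z$, $\{w^k\}$ is bounded and $D_c(w^k,z^k)\to0$, then $w^k\to z$.

As in [3], we fix a Bregman function $h(y)=\sum_{i=1}^m h_i(y_i)$ with zone $\mathbb R^m_+$ which also satisfies

**B6.** $h_i'(s)\to-\infty$ as $s\to0^+$, for $1\le i\le m$.

Its conjugate is

$$h^*(u)=\sup_{y\ge0}\{\langle y,u\rangle-h(y)\}=\sum_{i=1}^m h_i^*(u_i)\in\mathbb R\cup\{+\infty\}. \tag{2}$$

Since the supremum is taken over nonnegative vectors,

$$u\le v\quad\Longrightarrow\quad h^*(u)\le h^*(v). \tag{3}$$

We recall also that, under B1, B2 and B6, $\nabla h$ is a bijection from the positive orthant onto the interior of the effective domain of $h^*$, with inverse $\nabla h^*$ ([7], Theorem 26.5).

## 3 Generalized Augmented Lagrangian Methods

We treat the two methods together. For the *generalized augmented Lagrangian method* (GALB from now on) we set $g=0$, so that $D_g=0$. For the *generalized doubly augmented Lagrangian method* (GDALB from now on), $g$ is a Bregman function with zone $\mathbb R^n$.

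Take stepsizes $t_k>0$, a point $x^0\in\mathbb R^n$ and a vector $y^0>0$, and write $u^k=\nabla h(y^k)$. For $k\ge1$, the primal iterate $x^k$ is a minimizer over $\mathbb R^n$ of

$$F_k(x)=t_kf_0(x)+h^*\big(u^{k-1}+t_kf(x)\big)+D_g(x,x^{k-1}). \tag{4}$$

The new multiplier is $y^k=\nabla h^*\big(u^{k-1}+t_kf(x^k)\big)$. Equivalently, $y^k>0$ and

$$u^k=u^{k-1}+t_kf(x^k). \tag{5}$$

The averaged sequence is

$$\bar x^k=\frac1{\sigma_k}\sum_{\ell=1}^k t_\ell x^\ell,\qquad \sigma_k=\sum_{\ell=1}^k t_\ell. \tag{6}$$

These are formulae (58)–(65) and (94)–(95) of [3], with $t_k=1/\lambda_{k-1}$ and with each minimand multiplied by $t_k$. Note that $h^*(u^k)$ is finite. By (2), the middle term of (4) is a supremum of continuous convex functions of $x$. Hence $F_k-g$ is convex and lower semicontinuous.

Both methods go back to Eckstein [2], and their quadratic prototypes were analyzed by Rockafellar [8]. The subproblems of GALB may lack minimizers, so that existence of its iterates is a hypothesis, here as in [3]. For GDALB, existence follows from $S^*\neq\emptyset$, as we verify for completeness.

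**Proposition 1.** *If $S^*\ne\emptyset$, then the iterates of GDALB exist and are unique.*

**Proof.** Take $(x^*,y^*)\in S^*$ and suppose that $x^{k-1}$ and $y^{k-1}>0$ are given. By (1), and (2) with $y=y^*$, $F_k$ is bounded below by a constant plus $D_g(\cdot,x^{k-1})$. The latter function is convex with a unique minimizer, so its sublevel sets are bounded. Since $F_k$ is lower semicontinuous, strictly convex on its domain and finite at $x^*$, it has a unique minimizer $x^k$.

Let $u=u^{k-1}+t_kf(x^k)$, so that $h^*(u)<\infty$. If some $u_i$ were outside the range of $h_i'$, then B1 and B6 would give $h_i'(s)<u_i$ for all $s>0$. Then

$$D_{h_i}(0,s)=h_i(0)+sh_i'(s)-h_i(s)\le h_i(0)+h_i^*(u_i)$$

for all $s>0$, contradicting B3. Thus (5) determines a unique $y^k>0$. ∎

## 4 Convergence Analysis for the Averaged Sequence $\{\bar x^k\}$

We start with an elementary lemma, which in this section is needed only for GDALB.

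**Lemma 1.** *Let $\varphi,\gamma:\mathbb R^p\to\mathbb R\cup\{+\infty\}$, with $\varphi$ convex and finite at $w$, and $\gamma$ finite near $w$ and differentiable at $w$. If $w$ minimizes $\varphi+\gamma$, then $\varphi(w)\le\varphi(v)+\langle\nabla\gamma(w),v-w\rangle$ for all $v$.*

**Proof.** For $s\in(0,1)$, minimality and convexity give $0\le s[\varphi(v)-\varphi(w)]+\gamma(w+s(v-w))-\gamma(w)$. Divide by $s$ and let $s\to0$. ∎

The next result contains Theorem 10 of [3].

**Theorem 1.** *Assume that (P) is feasible and that $\sigma_k\to\infty$. Let $\{(x^k,y^k)\}$ be an infinite sequence generated by GALB or by GDALB. Then*

*i) every cluster point of $\{\bar x^k\}$ solves (P);*

*ii) in the case of GDALB, if $S^*\ne\emptyset$, then $\{x^k\}$ and $\{\bar x^k\}$ are bounded.*

**Proof.** Fix a feasible $x$. We have

$$F_k(x^k)+D_g(x,x^k)\le F_k(x). \tag{7}$$

For GALB this is the definition of $x^k$. For GDALB it is Lemma 1 with $\varphi=F_k-g$ and $\gamma=g$.

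The middle term of (4) equals $h^*(u^k)$ at $x^k$, by (5). At $x$ it is at most $h^*(u^{k-1})$, by (3) and $f(x)\le0$. Discarding $D_g(x^k,x^{k-1})\ge0$, we get from (7)

$$t_kf_0(x^k)+h^*(u^k)+D_g(x,x^k)\le t_kf_0(x)+h^*(u^{k-1})+D_g(x,x^{k-1}). \tag{8}$$

These inequalities telescope:

$$\sum_{\ell=1}^k t_\ell f_0(x^\ell)+h^*(u^k)+D_g(x,x^k)\le\sigma_kf_0(x)+h^*(u^0)+D_g(x,x^0).$$

For any $y\ge0$, (2) and (5) give

$$h^*(u^k)\ge\langle y,u^0\rangle+\sum_{\ell=1}^k t_\ell\langle y,f(x^\ell)\rangle-h(y).$$

Substituting this bound and using convexity of $L(\cdot,y)$, we obtain

$$\sigma_k\big[L(\bar x^k,y)-f_0(x)\big]+D_g(x,x^k)\le M, \tag{9}$$

where $M=h^*(u^0)+h(y)-\langle y,u^0\rangle+D_g(x,x^0)$ is finite and independent of $k$.

i) Let $\bar x$ be a cluster point of $\{\bar x^k\}$. Discard $D_g(x,x^k)\ge0$ in (9), divide by $\sigma_k$ and take limits along a subsequence converging to $\bar x$. This gives

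$$f_0(\bar x)+\langle y,f(\bar x)\rangle\le f_0(x)\quad\text{for all }y\ge0.$$

Since each $y_i$ can be arbitrarily large, $f(\bar x)\le0$. Taking $y=0$ gives $f_0(\bar x)\le f_0(x)$. As $x$ was an arbitrary feasible point, $\bar x$ solves (P).

ii) Take $(x,y)=(x^*,y^*)\in S^*$ in (9). The bracket is nonnegative by (1), so $D_g(x^*,x^k)\le M$ for all $k$. By B3, $\{x^k\}$ is bounded, and therefore so are its averages. ∎

For GALB, [3] assumes that $\{x^k\}$ is bounded. This ensures that $\{\bar x^k\}$ has cluster points, but it is not needed for their optimality.

We comment now on earlier work. Ergodic results preceding [3] are due to Tseng and Bertsekas [9], for the exponential multiplier method, and to Kiwiel [4]. Summation of (5) is already used in [3] to obtain feasibility. Inequality (7) is the standard one of Chen and Teboulle [1].

The estimate (9) is not new either. Since $M=D_h(y,y^0)+D_g(x,x^0)$, for GALB it corresponds to formula (17) of Yan and He [11]. Laude ([5], Section 4.3) gives an ergodic analysis through the primal-dual gap for an inexact method with primal regularization. Our contribution is the direct derivation through (8).

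Comparison with a feasible point is a classical device for penalty methods. Its closest use that we know of is by Xu ([10], Theorem 3), for the quadratic augmented Lagrangian. There the comparison is converted, by a case analysis on the constraints, into a recursion for squared distances between multipliers. Telescoping a potential of the accumulated constraint values is familiar from multiplicative weights arguments, as in Young [12], and from the drift-plus-penalty method, as in Neely [6]. The observation used above is that, for every $h$ as in Section 2, the penalty term $h^*(u^k)$ is already such a potential.

## 5 Convergence Analysis for the Sequence $\{x^k\}$ under Strict Complementarity

**Definition 1.** The *strict complementarity assumption* (SCA) holds if there is no pair $(x^*,y^*)\in S^*$ with $y_i^*=f_i(x^*)=0$ for some $i$.

The following lemma takes the place of the variational inequality arguments in Lemmas 1 and 2 of [3]. The idea of moving along a segment comes from the second of those lemmas, but here only the primal variable moves.

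**Lemma 2.** *Assume SCA and take $(x^*,y^*)\in S^*$. If $f_0(\hat x)\le f_0(x^*)$, and $f_i(\hat x)\le0$ whenever $y_i^*>0$, then $\hat x$ is feasible.*

**Proof.** Otherwise, the function $\max\{f_i:1\le i\le m,\ y_i^*=0\}$ is positive at $\hat x$. By SCA it is negative at $x^*$, so it vanishes at some point $w$ of the segment between them. By convexity, $f_0(w)\le f_0(x^*)$, and $f_i(w)\le0$ whenever $y_i^*>0$. Thus $w$ is feasible, and $(w,y^*)\in S^*$ by (1). But $y_i^*=f_i(w)=0$ for some $i$, contradicting SCA. ∎

The next result contains Theorem 9 of [3]. Apart from Lemma 2, its proof is the usual Fejér monotonicity argument, as in [2] and [3].

**Theorem 2.** *Assume that $S^*\ne\emptyset$, that SCA holds and that $\inf_k t_k>0$. Then*

*i) if the iterates of GALB exist, every cluster point of its sequence $\{x^k\}$ solves (P);*

*ii) the sequence $\{(x^k,y^k)\}$ of GDALB converges to a point of $S^*$.*

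**Proof.** Let $\varphi(x,u)=t_kf_0(x)$ if $u\ge u^{k-1}+t_kf(x)$, and $\varphi(x,u)=+\infty$ otherwise. Let $\gamma(x,u)=h^*(u)+D_g(x,x^{k-1})$. By (3)–(5), $(x^k,u^k)$ minimizes $\varphi+\gamma$. Since $\nabla h^*(u^k)=y^k$, Lemma 1 with $v=(x,u^{k-1}+t_kf(x))$ gives, for all $x$,

$$t_k\big[L(x^k,y^k)-L(x,y^k)\big]\le\langle\nabla g(x^k)-\nabla g(x^{k-1}),x-x^k\rangle. \tag{10}$$

Put $z^k=(x^k,y^k)$ and $c(x,y)=g(x)+h(y)$. For any $z^*=(x^*,y^*)\in S^*$,

$$\begin{aligned}0&\le t_k\big[L(x^k,y^*)-L(x^*,y^k)\big]\le\langle\nabla c(z^k)-\nabla c(z^{k-1}),z^*-z^k\rangle\\&=D_c(z^*,z^{k-1})-D_c(z^*,z^k)-D_c(z^k,z^{k-1}),\end{aligned} \tag{11}$$

using (1) in the first inequality, (5) and (10) in the second one, and the definition of $D_c$ in the equality. Hence $\{D_c(z^*,z^k)\}$ is nonincreasing and $D_c(z^k,z^{k-1})\to0$.

By B3, $\{y^k\}$ is bounded. Applying B5 along convergent subsequences of $\{y^{k-1}\}$, we get $y^k-y^{k-1}\to0$. For GDALB the same two conclusions hold for $\{x^k\}$. Thus $\nabla g(x^k)-\nabla g(x^{k-1})\to0$ for both methods.

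Let $\hat x$ be a cluster point of $\{x^k\}$, and take a subsequence of $\{z^k\}$ converging to some $\hat z=(\hat x,\hat y)$. Taking limits along it, and recalling that $\inf_kt_k>0$, we find that:

- $\hat x$ minimizes $L(\cdot,\hat y)$, by (10);
- $f_i(\hat x)=0$ whenever $\hat y_i>0$, by (5) and continuity of $h_i'$ at $\hat y_i$;
- $\hat y_i>0$ whenever $y_i^*>0$, because otherwise $D_{h_i}(y_i^*,y_i^k)$ would be unbounded, by B6.

Therefore $f_0(\hat x)=L(\hat x,\hat y)\le L(x^*,\hat y)\le f_0(x^*)$, and $\hat x$ is feasible by Lemma 2. It follows that $\hat x$ solves (P) and that $\hat z\in S^*$. This proves (i).

For GDALB, $\{z^k\}$ is bounded, so such a $\hat z$ exists. The sequence $\{D_c(\hat z,z^k)\}$ is nonincreasing by (11), and a subsequence of it tends to $0$ by B4. Hence it tends to $0$. By B5, every convergent subsequence of $\{z^k\}$ has limit $\hat z$, which proves (ii). ∎

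## 6 Examples

We write out the key inequality (8) for GALB with two choices of $h$. In both, $x$ is any feasible point.

**Example 1:** $h(y)=\sum_i(y_i\log y_i-y_i)$, which gives the exponential multiplier method. Here $h^*(u)=\sum_ie^{u_i}$ and $y_i^k=y_i^{k-1}\exp(t_kf_i(x^k))$. Inequality (8) reads

$$t_k\big[f_0(x^k)-f_0(x)\big]\le\sum_{i=1}^m y_i^{k-1}-\sum_{i=1}^m y_i^k.$$

**Example 2:** $h(y)=-2\sum_i\sqrt{y_i}$. Here $h^*(u)=-\sum_i1/u_i$ if all the $u_i$ are negative, and $h^*(u)=+\infty$ otherwise, so that the subproblems are of barrier type. Inequality (8) reads

$$t_k\big[f_0(x^k)-f_0(x)\big]\le\sum_{i=1}^m\sqrt{y_i^{k-1}}-\sum_{i=1}^m\sqrt{y_i^k}.$$

## References

[1] Chen, G., Teboulle, M. Convergence analysis of a proximal-like minimization algorithm using Bregman functions. *SIAM Journal on Optimization* 3 (1993), 538–543.

[2] Eckstein, J. Nonlinear proximal point algorithms using Bregman functions, with applications to convex programming. *Mathematics of Operations Research* 18 (1993), 202–226.

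[3] Iusem, A. N. Augmented Lagrangian methods and proximal point methods for convex optimization. *Investigación Operativa* 8 (1999), 11–49.

[4] Kiwiel, K. C. Proximal minimization methods with generalized Bregman functions. *SIAM Journal on Control and Optimization* 35 (1997), 1142–1168.

[5] Laude, E. All roads lead to Rome: path-following augmented Lagrangian methods via Bregman proximal regularization. arXiv:2602.15710 (2026).

[6] Neely, M. J. A simple convergence time analysis of drift-plus-penalty for stochastic optimization and convex programs. arXiv:1412.0791 (2014).

[7] Rockafellar, R. T. *Convex Analysis*. Princeton University Press (1970).

[8] Rockafellar, R. T. Augmented Lagrangians and applications of the proximal point algorithm in convex programming. *Mathematics of Operations Research* 1 (1976), 97–116.

[9] Tseng, P., Bertsekas, D. P. On the convergence of the exponential multiplier method for convex programming. *Mathematical Programming* 60 (1993), 1–19.

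[10] Xu, Y. Iteration complexity of inexact augmented Lagrangian methods for constrained convex programming. arXiv:1711.05812 (2017).

[11] Yan, S., He, N. Bregman augmented Lagrangian and its acceleration. arXiv:2002.06315 (2020).

[12] Young, N. E. Randomized rounding without solving the linear program. *Proceedings of the Sixth ACM-SIAM Symposium on Discrete Algorithms* (1995), 170–178.
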